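\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\h}{\mathcal{H}}
\newcommand{\Obj}{\mathcal{O}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Rx}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\supp}{supp}

\title{Chemical Reaction Networks Must Replicate or Age to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
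We determine how much autocatalysis a mass-action network with bounded concentrations needs in order to learn. The answer involves two integers. One is the dimension $D$ of the convex hull of the hypothesis class, which is at least its Vapnik--Chervonenkis dimension. The other is a stoichiometric invariant of the network, its autocatalytic rank. Some network of rank at most $m$ keeps its excess number of training mistakes bounded if and only if $m\ge D$. For $m<D$, the least excess after $M$ samples is, up to a power, the $\lfloor m/2\rfloor$-fold iterated logarithm of $M$. The lower bounds hold for any number of species, any molecularity, and any rate constants. Rank $D$ remains necessary for every readout of finite resolution that identifies a clear leader and tolerates one small fluctuation of the rates. For monotone formulas in disjunctive normal form, this forces exponentially many species. A network of rank zero can learn only by irreversibly using up a resource, and its learning curve is never exponential.
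\end{abstract}

\section{Introduction}

If single cells learn through their chemistry, their reaction networks should show some trace of it. For robust perfect adaptation such a trace is known: a specific feedback motif is necessary \citep{aoki}. \citet{js} asked the corresponding question for learning, namely which components a chemical reaction network (CRN) must have in order to learn. They proposed to screen biological networks for these components. They also proved learning guarantees for one CRN, which runs the exponentially weighted average (EWA) algorithm with one self-replicating species for each expert and class. Whether those species are a convenience or a necessity cannot be decided from one example.

Most work on chemical learning is likewise constructive \citep{banda,poole}. It is well known that replicator dynamics performs Bayesian updating and EWA \citep{shalizi,sorin}, so replication is sufficient. Existing limitations concern other matters, such as the capacity of stochastic classifiers \citep{aslyamov} or memory in networks that forget their initial state \citep{briat}. General lower bounds must also contend with the Turing completeness of mass-action kinetics \citep{fages}, which suggests that a small network could imitate any learner.

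The closest methods come from the theory of \emph{siphons}, the sets of species that stay absent once they are absent. \citet{angeli} used siphons to rule out extinction. \citet{dg} introduced self-replicable siphons and showed that weakly reversible networks without them are persistent. \citet{chen} used siphons to describe when the output of a rate-independent computation is final. We take from this theory the use of siphons and of linear programming duality. These results do not relate the amount of autocatalysis to a task, and to our knowledge no such relation was known for learning.

Here, we prove such a relation for all bounded mass-action networks. A learner has to suppress a hypothesis when the data speak against it, and restore it when the data change. Suppression empties a siphon. If this siphon cannot replicate, some of its species are lost for good, and we say that the network ages. The hypotheses are the vertices of a polytope, and suitable data suppress them face by face. Each step down a chain of faces calls for a new self-replicating siphon. We call the largest number of such steps that a network supports its \emph{autocatalytic rank}.

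We obtain three results. First, we determine the best training performance at every rank, up to a power (Theorem~\ref{th main}). The performance of EWA is attainable exactly when the rank reaches the dimension of the polytope. Below that, every two units of rank gain one logarithm. Second, we show that the dimension bound does not depend on how the decision is encoded (Theorem~\ref{th robust}). This gives an exponential lower bound on the number of species for the hypothesis class of Jaffard and Sbalzarini (Corollary~\ref{cor dnf}). Third, for independent noisy samples, we show that a learner of rank zero must age and cannot converge exponentially (Proposition~\ref{prop iid}). All proofs are in the Appendix.

\section{Problem setting}

Species are written in upper case and their concentrations in lower case. We write $\log^{(q)}$ for the $q$-fold iterated logarithm, with $\log^{(0)}M=M$.

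Let $\Obj$ be a finite set of sample types, $K$ a finite set of classes, and $\h\subseteq K^{\Obj}$ a set of at least two hypotheses. A labelled sample is a symbol $a=(o,k)$ of the alphabet $\Al=\Obj\times K$. The gain $g^h(a)$ of a hypothesis $h$ is $1$ if $h(o)=k$ and $0$ otherwise. A training sequence is a word $\sigma$ over $\Al$, and $G^h(\sigma)$ is the total gain of $h$ on it. The \emph{deficit} of $h$ is
\[
\Delta^h(\sigma):=\max_{h'\in\h}G^{h'}(\sigma)-G^h(\sigma).
\]
The hypotheses of deficit zero are the \emph{leaders}.

\begin{definition}[Dimension of a class]
The dimension $D$ of $\h$ is the dimension of the convex hull of the vectors $g^h\in\{0,1\}^{\Al}$, $h\in\h$.
\end{definition}

Every $g^h$ is a vertex of this polytope. We identify each nonempty face with the set of its hypotheses. For two classes, $D$ is at least the VC-dimension, because the polytope projects onto the cube of any shattered set. Aggregation of $N$ experts with arbitrary binary gains is the case $\Obj=\{0,1\}^N$, $h_i(o)=o_i$. The polytope is then a simplex and $D=N-1$.

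\subsection{Network architecture}

A CRN has a set $\Sp$ of $S$ species and a finite set $\Rx$ of reactions $\alpha_r\to\alpha_r'$, where $\alpha_r,\alpha'_r$ are vectors of nonnegative integers. We put $\nu_r=\alpha_r'-\alpha_r$. The network starts from a fixed state and receives one sample per round of unit duration. At time $s\in[0,1]$ of a round with sample $a$, it evolves by
\[
\dot x=\sum_{r\in\Rx}\kappa_r(a,s)\,x^{\alpha_r}\,\nu_r .
\]
The rate constants $\kappa_r(a,\cdot)\ge0$ are bounded measurable functions. They account for catalytic input species, for label-dependent reactions, and for externally switched phases within a round. Reactions with $\int_0^1\kappa_r(a,s)\,ds=0$ for all $a$ are deleted. The state after a word $\sigma$ is denoted $x(\sigma)$.

Each hypothesis has a \emph{score} $\Phi^h(x)$, which is a polynomial with nonnegative coefficients. Examples are the concentration of a weight species and the flux of a set of reactions. The network selects $h$ with probability $p^h=\Phi^h/\sum_{h'}\Phi^{h'}$.

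\begin{assumption}[Bounded and readable]\label{ass}
There are $\beta,b>0$ such that, on every training sequence, all concentrations stay at most $\beta$, and $\sum_h\Phi^h\ge b$ initially and after every round.
\end{assumption}

A CRN with scores that satisfies Assumption~\ref{ass} is called a \emph{learner}. Boundedness holds in every mass-conserving network. The second condition says that the output does not fade away.

\subsection{Autocatalytic rank}

For $B\subseteq\Sp$, let $\Rx_B$ be the set of reactions whose reactants all lie in $B$. The set $B$ is \emph{closed} if the products of these reactions also lie in $B$. Equivalently, $\Sp\setminus B$ is a siphon. Intersections of closed sets are closed, so every set has a closure.

\begin{definition}[Autocatalytic rank]
A pair of closed sets $A\subsetneq B$ is \emph{replicating} if some nonnegative combination of the vectors $\nu_r$, $r\in\Rx_B$, is strictly positive on all of $B\setminus A$. The rank $\rk B$ of a closed set $B$ is the largest $m$ for which there are replicating pairs $(A_i,B_i)$ with
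\[
A_1\subsetneq B_1\subseteq A_2\subsetneq B_2\subseteq\dots\subseteq A_m\subsetneq B_m\subseteq B .
\]
The rank of the network is $\rk\Sp$.
\end{definition}

In a replicating pair, the species of $B\setminus A$ cannot be made from $A$ alone, but they can all multiply once they are present. This is a self-replicable siphon of the subnetwork on $B$ \citep{dg}. Closely related notions are obligate autocatalysis \citep{kun} and the tiers of seed-dependent autocatalytic systems \citep{peng}. The rank depends only on the list of reactions.

A nonempty set of species is \emph{autocatalytic} if a nonnegative combination of reactions, each with a reactant and a product in the set, increases all of its members \citep{blokhuis,golnik}. In a replicating pair, $B\setminus A$ is autocatalytic. To see this, drop from the combination the reactions with no product in $B\setminus A$. The remaining ones have a reactant there, since $A$ is closed. Hence a network of rank $m$ has $m$ pairwise disjoint autocatalytic sets, and in particular at least $m$ species.

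\section{Description of the chemical reaction networks}\label{sec crn}

Three networks will show that our lower bounds are sharp.

\subsection{Replicator network}

There is one species $W^h$ for each hypothesis, with initial concentration $1/|\h|$ and score $\Phi^h=w^h$. For a fixed $\eta>0$, the reactions are
\begin{equation}\label{eq rep}
\forall h\ne h',\qquad W^h+W^{h'}\xrightarrow{\ \eta g^h(a)\ }2W^h .
\end{equation}
This is the classical bounded form of EWA. The gain species of \citet{js} are unbounded, but their normalized concentrations follow equations of this type.

Let $A\subseteq\h$ be nonempty and not a face, and let $F$ be the smallest face containing it. The barycentre of $A$ lies in the relative interior of $F$. So there are nonnegative integer vectors $\alpha,\alpha'$, with supports $A$ and $F$, such that $\sum_h\alpha_h=\sum_h\alpha'_h$ and $\sum_h\alpha_hg^h=\sum_h\alpha'_hg^h$. For each such $A$ we add the recombination
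\begin{equation}\label{eq rec}
\sum_h\alpha_hW^h\ \rightleftharpoons\ \sum_h\alpha'_hW^h ,
\end{equation}
with both rate constants equal to $1$. Every nonempty closed set is then a face. Correspondences of this kind between siphons and faces are studied by \citet{shiu}.

\subsection{Gated network}

This network has $q\ge1$ levels. Let $f(s)=1/(1+\e^{-s})$, and interpolate the gains $G^h$ linearly within rounds. For $j=1,\dots,q$, define the following functions of the time $t$:
\begin{gather*}
\tau_0=t+80,\qquad \tau_j=20\ln\tau_{j-1},\qquad \varphi_j=\int_0^t\frac{ds}{\tau_j(s)},\\
y_j=f\big(\tau_j(\cos\varphi_j-\tfrac12)\big),\qquad \bar y_j=f\big(\tau_j(-\cos\varphi_j-\tfrac12)\big),\\
e^h_j=1+2\prod_{h'\ne h}f\big(G^h-G^{h'}+100\tau_j\big).
\end{gather*}
Appendix~\ref{app upper} constructs reactions that give species $Y_j,\bar Y_j,E^h_j$ exactly these concentrations. The \emph{gates} $Y_j,\bar Y_j$ are self-replicating and open in turn. The signal $e^h_j$ is close to $3$ for a leader, and close to $1$ when the deficit of $h$ is much larger than $\tau_j$.

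For each $j$ and $h$, three more species $Z^h_j,\bar Z^h_j,W^h_j$ start at concentration $1$. With indices omitted and unmarked rate constants equal to $1$, they react by
\begin{gather}
\begin{gathered}
Y+E\to Y+E+Z,\qquad Y\xrightarrow{2}Y+\bar Z,\\
Y+Z\to Y,\qquad Y+\bar Z\to Y,\qquad Z+\bar Z\to\emptyset,
\end{gathered}\label{eq buffer}\\
\bar Y+Z\to\bar Y+Z+W,\qquad \bar Y+W\to\bar Y .\label{eq copy}
\end{gather}
The score is the flux $\Phi^h=\prod_jw^h_j$. Each level works like a two-stage flip-flop in electronics. The first gate writes the signal into the buffer $Z,\bar Z$, annihilation purifies the buffer, and the second gate copies it to $W$.

\subsection{Ageing network}

Fix an integer $n\ge2$. There is a single level, with the reactions \eqref{eq buffer} only. The gate starts at concentration $1$ and is used up by $(n+1)Y\to nY$. Thus $y=1/\tau$ with $\tau=(1+nt)^{1/n}$. The signals $e^h$ are defined as above with this $\tau$, and the score is $\Phi^h=(z^h)^n$.

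\section{Performance measures}

The first measure compares the selected hypothesis with the best one on the training data.

\begin{definition}[Excess]
The excess of a learner at horizon $M$ is
\[
\Exc_M:=\max_{|\sigma|\le M}\ \sum_{h\in\h}p^h(x(\sigma))\,\Delta^h(\sigma).
\]
\end{definition}

For independent samples, the usual uniform convergence bound shows that the expected test error exceeds the best one in $\h$ by at most $\Exc_M/M+O(\sqrt{\ln|\h|/M})$.

The second measure does not refer to scores. A \emph{kick} of size $\delta$ is a displacement $x\mapsto x+\sum_r\zeta_rx^{\alpha_r}\nu_r$ between two rounds, with all $|\zeta_r|\le\delta$. It models a brief fluctuation of the rate constants. In a bounded network, small kicks keep concentrations nonnegative.

\begin{definition}[Stable decisions]
A CRN \emph{decides stably} if there are pairwise disjoint, topologically closed sets $\Omega^h\subseteq\R^{\Sp}$, an integer $L\ge1$ and a size $\delta>0$ with the following property. In every run with at most one kick of size $\delta$, the state after a round lies in $\Omega^h$ whenever $h$ is ahead of every other hypothesis by at least $L$.
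\end{definition}

Nothing is asked when no hypothesis is clearly ahead. The definition covers every continuous readout with a positive margin, for example a comparison of concentrations or a further chemical process of fixed duration.

For the third measure, fix two distributions $P,P'$ on $\Al$ with full support. We require that their sets $F,F'$ of optimal hypotheses are disjoint. For instance, the labels may come from two different hypotheses and be corrupted by uniform noise.

\begin{definition}[Learning curve]
A positive nonincreasing function $\phi$ is a learning curve of a learner if, under each of $P$ and $P'$, the probability of selecting a non-optimal hypothesis after $M$ independent samples is at most $\phi(M)$.
\end{definition}

\section{Theoretical results}

\subsection{Learning at a given rank}

\begin{theorem}[Rank and excess]\label{th main}
Let $\h$ have dimension $D$, let $m\ge0$, and put $q=\lfloor m/2\rfloor$.
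\begin{enumerate}
\item[(i)] If $m<D$, then for every learner of rank at most $m$ there are $c,M_0>0$ such that
\[
\Exc_M\ \ge\ \big(\log^{(q)}M\big)^{c}\qquad\text{for all }M\ge M_0 .
\]
Given $\beta$ and $b$, these constants do not depend on the initial state.
\item[(ii)] For $q\ge1$, the gated network is a learner of rank at most $2q$ with $\Exc_M=O(\log^{(q)}M)$. The ageing network is a learner of rank $0$ with $\Exc_M=O(M^{1/n})$.
\item[(iii)] The replicator network is a learner of rank $D$ with $\Exc_M\le\ln|\h|/\eta$ for all $M$.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app lower} and~\ref{app upper}. The theorem gives the following classification, in which the first three rows apply when $m<D$.

\begin{center}
\begin{tabular}{lll}
\toprule
Rank at most $m$ & Lower bound for every learner & Attained by some learner\\
\midrule
$m=0,1$ & $M^c$ & $O(M^{\gamma})$, for any given $\gamma>0$\\
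$m=2,3$ & $(\log M)^c$ & $O(\log M)$\\
$m=2q,\ 2q+1$ & $(\log^{(q)}M)^c$ & $O(\log^{(q)}M)$\\
$m\ge D$ & none & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}

In particular, $D$ is exactly the least rank of a learner with bounded excess. Any learner that matches EWA on $N$ experts in this sense contains $N-1$ disjoint autocatalytic sets. So one self-replicating species per expert, as used by \citet{js}, is within one of the minimum for bounded networks.

Rate constants are often tuned to the horizon. This cannot make up for missing autocatalysis.

\begin{corollary}[Tuned rates]\label{cor tuned}
Fix $\beta$, $b$, the scores, and a list of reactions with at most $m<D$ pairwise disjoint autocatalytic sets. Then the bound of Theorem~\ref{th main}(i) holds with the same $c$ and $M_0$ for all rate constants $\kappa_r(a)\in[0,1]$ and all initial states that satisfy Assumption~\ref{ass}. These may depend on $M$.
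\end{corollary}

\subsection{Arbitrary readouts}

A score can only be small near the boundary of the orthant. One might therefore hope to avoid Theorem~\ref{th main} by encoding decisions in the interior. The next theorem shows that such an encoding does not survive a single small fluctuation.

\begin{theorem}[Stable decisions need rank $D$]\label{th robust}
Suppose that the concentrations of a CRN are uniformly bounded over all runs without kicks. If the CRN decides stably, its rank is at least $D$.
\end{theorem}

The proof is in Appendix~\ref{app robust}. The bound is attained for expert aggregation. There the replicator network has no recombinations, and a small kick changes each weight by a factor between $1/2$ and $2$. One can take for $\Omega^h$ the set of probability vectors with $w^h\ge2/3$.

We now turn to the hypothesis class of \citet{js}. Sample types are subsets $o$ of a feature set $I$, and $\bar J_n$ is a nonempty family of $n$-element subsets of $I$, with $n\ge1$. Each subfamily defines a hypothesis, which accepts $o$ if $o$ contains one of its members. These hypotheses are monotone formulas in disjunctive normal form.

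\begin{corollary}[Feature correlations]\label{cor dnf}
For this class, $D$ is the number of distinct nonempty families $\{j\in\bar J_n:j\subseteq o\}$, as $o$ ranges over the subsets of $I$. Thus $D\ge|\bar J_n|$. If $\bar J_n$ contains all $n$-element sets, then every learner with bounded excess, and every bounded CRN that decides stably, has at least
\[
\sum_{s\ge n}\binom{|I|}{s}
\]
pairwise disjoint autocatalytic sets. For $n\le|I|/2$, it has at least $2^{|I|-1}$ species.
\end{corollary}

For fixed $n$, a hypothesis has a description of polynomial length, and yet exponentially many species are needed. No complexity assumption is involved. The network of Jaffard and Sbalzarini is much smaller because it solves a different problem: it optimizes a linear discrepancy instead of the number of mistakes.

\subsection{Random samples}

We say that a CRN \emph{ages} if there is a weighted sum of concentrations, with nonnegative weights, that no reaction increases and some reaction decreases. Weakly reversible networks do not age. Neither do networks that have a positive steady state for some positive rate constants.

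\begin{proposition}[Replicate or age]\label{prop iid}
Consider a learner of rank zero.
\begin{enumerate}
\item[(a)] It has no learning curve of order $O(\exp(-M^\gamma))$, for any $\gamma>0$.
\item[(b)] If its initial concentrations are positive and it has a learning curve tending to zero, then it ages.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app iid}. Part (b) is an adaptation of the persistence arguments of \citet{angeli} and \citet{dg}. In contrast with (a), the replicator network has an exponential learning curve, by Hoeffding's inequality and the bound $p^h\le\exp(-\eta\Delta^h)$.

\subsection{What the replicators are used for}

The ageing network shows that a CRN needs no rank to count mistakes, provided that its rate constants are exact. Rank is needed to make an output very small and later bring it back.

The other two networks spend rank in different ways. The replicator network spends one unit for each direction of the polytope. It can then settle one comparison between hypotheses while remaining responsive to the others. The gated network shares two replicators among all hypotheses. However, a gate needs time of order $\log(1/\eps)$ to close to level $\eps$, and the output is out of date by that much. Each further level only has to filter the hypotheses left by the previous one, which explains the iterated logarithm. Theorem~\ref{th main}(i) says that no other mechanism does better by more than a power.

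\section{Conclusion}

We have shown that bounded chemical learners must replicate or age, and we have determined how much replication each level of performance requires. The rank is defined by finitely many linear feasibility problems and involves no rate constants. It therefore gives a screening criterion of the kind requested by \citet{js}. A network of rank $m$ cannot keep its excess bounded, or decide stably, on any class of dimension greater than $m$.

The criterion is a necessary one, and a given network of high rank need not learn. The gated and ageing networks rely on exact rate constants and initial values. They also contain autocatalytic sets that do not contribute to the rank, so they establish sharpness for the rank only. We have not determined the optimal exponents in Theorem~\ref{th main} for $q\ge1$, nor whether Theorem~\ref{th robust} is sharp for every class. Finally, all results concern deterministic kinetics. With finitely many molecules a suppressed replicator can die out, and it would be interesting to know how copy number and rank together limit learning.

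\appendix
\section{Appendix}

The letters $C$ and $c$ denote positive constants whose values may change. They depend on the class, the reactions, the rate constants, the scores, $\beta$ and $b$. The \emph{states along} a word are the states before and after each of its rounds. For the empty word, this is the current state.

\subsection{Preliminary lemmas}

A word is \emph{neutral} if it gives all hypotheses the same gain. Since $\sum_ag^h(a)=|\Obj|$ for all $h$, a word that contains every symbol equally often is neutral. For each word $u$ we can therefore fix a word $\bar u$ such that $u\bar u$ is neutral. Every face $F$ is the set of maximizers of a linear form with integer coefficients, and adding a multiple of the all-ones vector makes these coefficients positive. We can therefore fix a word $u_F$ whose gain is maximal exactly on $F$.

For a state $x$ and a set $A$ of species, let $d_A(x)=\max_{i\notin A}x_i$, with $d_{\Sp}=0$. Let $A_\eps(x)$ be the closure of $\{i:x_i>\eps\}$. For closed sets $A,B$,
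\[
d_A(x)\le\eps\iff A_\eps(x)\subseteq A,\qquad d_{A\cap B}=\max(d_A,d_B).
\]
The rank is monotone under inclusion. If $(A,B)$ is replicating, then $\rk B>\rk A$. We say that $A$ \emph{supports} $h$ if some monomial of $\Phi^h$ has all its variables in $A$. By Assumption~\ref{ass},
\begin{equation}\label{eq unsupported}
p^h(x(\sigma))\le C\,d_A(x(\sigma))\qquad\text{if $A$ does not support $h$.}
\end{equation}

We use Ville's theorem of the alternative. It states that, for a real matrix $\Gamma$, either some $v\ge0$ makes all entries of $\Gamma v$ positive, or some nonzero $\lambda\ge0$ satisfies $\lambda^{\top}\Gamma\le0$.

\begin{lemma}\label{lem basic}
There are constants $C_1,\mu\ge1$ and a neutral word $\omega$ such that the following holds for trajectories bounded by $\beta$. Here $x_0,\dots,x_t$ are the states along any word, and $A,B$ are closed.
\begin{enumerate}
\item[(a)] $d_A(x_{s+1})\le C_1d_A(x_s)$.
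\item[(b)] Let $0<\eps\le1/2$ and present $\omega$ from a state $x$. Afterwards, every species of $A_\eps(x)$ has concentration at least $\eps^\mu$. Moreover, $p^h\ge\eps^\mu$ for every $h$ supported by $A_\eps(x)$.
\item[(c)] Let $A\subsetneq B$ have equal rank. There is a closed set $B'$, depending only on $A$ and $B$, with $A\subseteq B'\subsetneq B$ and the following property. If $d_A(x_0)\le\eps$ and $\max_sd_B(x_s)\le\delta$, then $\max_sd_{B'}(x_s)\le C_1(\eps+(t+1)\delta)$.
\item[(d)] Let $A\subseteq B$ have equal rank. If $d_A(x_0)\le\eps$ and $\max_sd_B(x_s)\le\eps$, then $\max_sd_A(x_s)\le(C_1(t+2))^S\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A reaction with a product outside $A$ has a reactant outside $A$, so its rate is at most $Cd_A(x)$. Gr\"onwall's inequality for $\sum_{i\notin A}x_i$ gives the claim. It also gives the same bound at all times within the round.

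(b) A reaction that decreases species $i$ has $i$ as a reactant. Hence
\[
\dot x_i\ge-Cx_i+\sum_{r:\ \nu_{r,i}>0}\kappa_r(a,s)\,x^{\alpha_r}.
\]
Let $\omega$ consist of $S$ copies of a list of all symbols, and let $n\ge1$ bound the order of the reactions. Suppose that all species of a set $X$ have concentration at least $\eps'\le1$ at the start of a copy. They stay above $c\eps'$ during this copy, and every reaction of $\Rx_X$ is active in one of its rounds. So the species of $X$ and the products of $\Rx_X$ all end the copy above $c\eps'^{\,n}$. After $S$ copies, we have reached the closure of $\{i:x_i>\eps\}$. The bound on $p^h$ follows because the scores are bounded above and have nonnegative coefficients. Since $\eps\le1/2$, constant factors can be absorbed into $\mu$.

(c) The pair $(A,B)$ is not replicating. By Ville's theorem, there is a nonzero $\lambda\ge0$, supported in $B\setminus A$, with
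\begin{equation}\label{eq ville}
\lambda\cdot\nu_r\le0\qquad\text{for all }r\in\Rx_B .
\end{equation}
Fix one such $\lambda$ for each pair, and put $B'=B\setminus\supp\lambda$. For $r\in\Rx_{B'}$, the products lie in $B$ and $\lambda\cdot\alpha'_r\le\lambda\cdot\alpha_r=0$. So $B'$ is closed. The reactions outside $\Rx_B$ have rate at most $C\delta$ at all times. Therefore $\lambda\cdot x_s\le C\eps+Ct\delta$, which together with $d_B(x_s)\le\delta$ gives the claim.

(d) The set $B'$ in (c) again has the rank of $A$. Apply (c) repeatedly, at most $S$ times, until $A$ is reached.
\end{proof}

The next lemma says that rare species cannot become abundant quickly unless the rank varies along the way.

\begin{lemma}[Invasion]\label{lem invasion}
Let $x_0,\dots,x_t$ be the states along a word. Let $\delta>0$, $\Lambda=C_1(C_1(t+2))^S$ and $\delta'=\Lambda^S\delta$. Then at least one of the following holds.
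\begin{enumerate}
\item[(1)] $A_{\delta'}(x_s)\subseteq A_\delta(x_0)$ for all $s$.
\item[(2)] $\rk A_{\delta'}(x_{s_1})<\rk A_\delta(x_{s_2})$ for some $s_1,s_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (1) fails. Put $A^0=A_\delta(x_0)$ and $\delta_j=\Lambda^j\delta$. For $0\le j\le S$, let $n_j$ be the largest size of a set $A_{\delta_j}(x_s)$ that is not contained in $A^0$. Then $S\ge n_0\ge\dots\ge n_S\ge1$, so $n_j=n_{j+1}$ for some $j<S$. Choose $s_2$ such that $B=A_{\delta_{j+1}}(x_{s_2})$ has this size and is not contained in $A^0$.

By maximality of $n_j$, the inclusion $A_{\delta_j}(x_s)\supseteq B$ implies equality, and hence $d_B(x_s)\le\delta_j$. This inclusion holds at $s_2$ and fails at $0$. Let $s_1\ge1$ be the least index such that it holds on all of $[s_1,s_2]$. Then $A=B\cap A_{\delta_j}(x_{s_1-1})$ is a proper closed subset of $B$. Lemma~\ref{lem basic}(a) gives $d_A(x_{s_1})\le C_1\delta_j$.

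If $A$ and $B$ had equal rank, Lemma~\ref{lem basic}(d) would give $d_A(x_{s_2})\le\delta_{j+1}$. This means $B\subseteq A$, which is false. So $\rk A<\rk B$. Since $A_{\delta'}(x_{s_1})\subseteq A$ and $B\subseteq A_\delta(x_{s_2})$, statement (2) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th main}(i)}\label{app lower}

Fix a horizon $M$ and put $L=\max(1,\lceil\Exc_M\rceil)$. A history is \emph{admissible} if its length is at most $M-|\omega|$. Put $\theta=1/(2\mu)$ and $\rho=\theta/3\le1/6$. For $T>1$, let $\ell_i=\lceil T^{\rho^i}\rceil$.

Given a face $F'$ and neutral words $\pi_i$ with $|\pi_i|\le\ell_i/2$, write $u=u_{F'}$ and define the concatenation
\[
\Pi(F',T;\pi_1,\dots,\pi_{S+1})=\prod_{i=1}^{S+1}\Big(\bar u^{\,2L}\ u^{2L+\ell_i}\ \pi_i\ \bar u^{\,\ell_i}\Big).
\]
Each factor first disfavours $F'$, then strongly favours it, and finally restores the original deficits. The word is neutral. If $T$ is large and $L\le T^{\rho^{S+2}}$, then its length is at most $T$, and $4L\le\sqrt{\ell_i}$ for all $i\le S+1$. Here and below, ``large'' means above a constant that does not depend on $M$, $L$ or the initial state.

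\begin{lemma}[One step down]\label{lem one}
Let $T$ be large and $L\le T^{\rho^{S+2}}$. Suppose that the leaders after $\sigma$ form a face $F\supsetneq F'$. Let $\Pi$ be the word above, and suppose that $\sigma\Pi$ is admissible. Let $B$ be closed, with $d_B\le1/T$ at all states along $\Pi$. Then there is an $i\le S+1$ such that every state $x$ along $\pi_i$ satisfies
\[
\rk A_{\eps_i}(x)<\rk B,\qquad\text{where }\eps_i=\ell_i^{-\theta}.
\]
\end{lemma}

\begin{proof}
Suppose not. We construct closed sets $B=B_0\supsetneq B_1\supsetneq\dots\supsetneq B_{S+1}$, which is impossible. We maintain the bound $d_{B_{i-1}}\le\ell_i^{-2}$ from the start of the $i$th factor to the end of $\Pi$. It holds for $i=1$ because $\ell_1^2\le T$.

After the initial word $\bar u^{\,2L}$ of the $i$th factor, every hypothesis of $F'$ has deficit at least $2L$, by comparison with a member of $F\setminus F'$. The hypotheses outside $F'$ then have total probability at least $1/2$. By \eqref{eq unsupported}, the set $B_{i-1}$ supports one of them.

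By assumption, there is a state $x$ along $\pi_i$ for which $A=A_{\eps_i}(x)$ has rank at least $\rk B$. Since $\ell_i^{-2}\le\eps_i$, we have $A\subseteq B_{i-1}\subseteq B$, and so $\rk A=\rk B_{i-1}$. At $x$, every $h\notin F'$ has deficit at least $\ell_i-|\pi_i|\ge\ell_i/2$. This remains true if we present the neutral word $\omega$ from $x$. After $\omega$ we would therefore have
\[
p^h\le2L/\ell_i<\ell_i^{-1/2}=\eps_i^\mu .
\]
By Lemma~\ref{lem basic}(b), $A$ supports no hypothesis outside $F'$. Hence $A\ne B_{i-1}$.

The part of $\Pi$ after $x$ has length at most $C\ell_i$. Lemma~\ref{lem basic}(c) gives a closed set $B_i\subsetneq B_{i-1}$ such that, along this part,
\[
d_{B_i}\le C\big(\ell_i^{-\theta}+\ell_i^{-1}\big)\le\ell_{i+1}^{-2}.
\]
The last inequality holds for large $T$ because $\ell_{i+1}\le2\ell_i^{\theta/3}$.
\end{proof}

We call $(\sigma,F,B,T)$ a \emph{stage} if the following three conditions hold:
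\begin{itemize}
\item the leaders after $\sigma$ form the face $F$;
\item $B$ is closed, and $d_B\le1/T$ along every continuation of $\sigma$ of length at most $T$;
\item $|\sigma|+2T\le M-|\omega|$.
\end{itemize}

\begin{lemma}[Two steps down]\label{lem two}
There are constants $\gamma\in(0,1)$ and $C_2\ge1$ with the following property. Let $(\sigma,F,B,T)$ be a stage with $T$ large and $L\le T^\gamma$.
\begin{enumerate}
\item[(a)] If $\dim F\ge1$, then $\rk B\ge1$.
\item[(b)] If $\dim F\ge2$, there are a closed set $A$ with $\rk A\le\rk B-2$ and a continuation of length at most $2T$, after which $d_A\le C_2^LT^{-\gamma}$ and the leaders form a face of dimension $\dim F-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\chi=\theta/(S^2+2)$ and $\gamma=\chi\rho^{2S+3}$. Part (a) is Lemma~\ref{lem one} with empty words $\pi_i$.

For (b), choose a facet $F'$ of $F$ and a facet $F''$ of $F'$. Put $t_i=\ell_i^\chi$, so that $L\le T^\gamma\le t_i^{\rho^{S+2}}$ for $i\le S+1$. Let $\pi_i$ be the word $\Pi(F'',t_i;\dots)$ with all inner words empty. It is neutral, and its length is at most $t_i\le\ell_i/2$.

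Apply Lemma~\ref{lem one} to $\Pi(F',T;\pi_1,\dots,\pi_{S+1})$. We obtain an $i$ such that
\begin{equation}\label{eq first drop}
\rk A_{\eps_i}(x)\le\rk B-1\qquad\text{for all states $x$ along $\pi_i$.}
\end{equation}
Now apply Lemma~\ref{lem invasion} along $\pi_i$, with $\delta=\eps_i=t_i^{-S^2-2}$. Then $\delta'\le Ct_i^{-2}\le1/t_i$.

In case (2) of that lemma, \eqref{eq first drop} gives a state $x$ along $\pi_i$ with $\rk A_{1/t_i}(x)\le\rk B-2$.

In case (1), there is a closed set $B'$ of rank at most $\rk B-1$ with $d_{B'}\le1/t_i$ along all of $\pi_i$. The leaders at the start of $\pi_i$ are $F'$. So Lemma~\ref{lem one} applies again, with $(F',F'',B',t_i)$ in place of $(F,F',B,T)$. It gives a state $x$ along $\pi_i$ and a threshold $\eps\le t_i^{-\theta\rho^{S+1}}$ with $\rk A_\eps(x)\le\rk B-2$.

In both cases we have a state along $\pi_i$ at which $d_A\le T^{-\gamma}$, for a closed set $A$ of rank at most $\rk B-2$. It remains to make $F''$ the set of leaders. The word $\pi_i$ consists of blocks $u_{F''}$ and $\bar u_{F''}$. In each of its prefixes, the latter outnumber the former by at most $2L$. From the state just found, finish the current block and present $u_{F''}^{2L+1}$. The deficits are now those of the word $\sigma u_{F'}^{\ell_i}u_{F''}^{j}$ for some $j\ge1$, so the leaders are $F''$. These extra rounds number at most $CL\le T$. Lemma~\ref{lem basic}(a) gives the bound on $d_A$.
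\end{proof}

We can now prove the lower bound. Choose $c_0>0$ with $c_0\ln(C_1C_2)\le\gamma/2$. Put $T_0=M/4$ and $T_{j+1}=c_0\ln T_j$. For large $M$, the numbers $T_0\ge\dots\ge T_q$ are all large, $T_q\ge c\log^{(q)}M$, and $2(T_0+\dots+T_q)\le M-|\omega|$.

Suppose that $L\le T_q^\gamma$. We construct stages $(\sigma_j,F_j,B_j,T_j)$ for $j=0,\dots,q$, with
\[
\dim F_j=D-2j,\qquad\rk B_j\le m-2j,\qquad|\sigma_j|\le2(T_0+\dots+T_{j-1}).
\]
For $j=0$, take the empty word, $F_0=\h$ and $B_0=\Sp$. For $j<q$ we have $\dim F_j\ge2$. Let $\sigma_{j+1}$, $F_{j+1}$ and $B_{j+1}$ be the history, face and closed set given by Lemma~\ref{lem two}(b). Since $L\le T_{j+1}$, Lemma~\ref{lem basic}(a) shows that every continuation of length at most $T_{j+1}$ satisfies
\[
d_{B_{j+1}}\le(C_1C_2)^{T_{j+1}}\,T_j^{-\gamma}\le T_j^{-\gamma/2}\le1/T_{j+1}.
\]
So we have a stage.

At the last stage, $m-2q\in\{0,1\}$ and $\rk B_q\le m-2q<\dim F_q$. This contradicts Lemma~\ref{lem two}(a) if $m$ is even, and Lemma~\ref{lem two}(b) if $m$ is odd. Therefore $L>T_q^\gamma$, and $\Exc_M\ge(\log^{(q)}M)^{\gamma/2}$ for large $M$. No constant in the argument depends on the initial state. \qed

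\subsection{Proof of Theorem~\ref{th main}(ii) and (iii)}\label{app upper}

\subsubsection{Replicator network}

The functions $w^h=\exp(\eta G^h)/\sum_{h'}\exp(\eta G^{h'})$ solve the rate equations of \eqref{eq rep}. They satisfy $w^\alpha=w^{\alpha'}$ for every recombination \eqref{eq rec}, so they also solve the rate equations of the whole network. Since $\eta\Delta^h\le-\ln w^h$, the excess is at most the entropy of $w$ divided by $\eta$. This is at most $\ln|\h|/\eta$.

All reactions preserve the number of molecules, so no pair $(\emptyset,B)$ is replicating. Nonempty closed sets are faces, so the dimension increases strictly within each replicating pair. The rank is thus at most $D$. By part (i), it equals $D$.

\subsubsection{Generating the signals and the gates}

Consider the functions $1/\tau_j$, $\cos\varphi_j$, $\sin\varphi_j$ and $e^h_j$, together with all the logistic terms $f(\cdot)$ that occur in Section~\ref{sec crn}. They are bounded. They also solve a polynomial differential system whose coefficients depend only on the current sample. This follows from the identities
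\begin{gather*}
f'=f(1-f),\qquad\dot G^h=g^h(a),\qquad\dot\tau_j=\frac{20^j}{\tau_0\cdots\tau_{j-1}},\\
\frac{d}{dt}\Big[\tau_j(\pm\cos\varphi_j-\tfrac12)\Big]=\dot\tau_j(\pm\cos\varphi_j-\tfrac12)\mp\sin\varphi_j .
\end{gather*}
For the ageing network we use $\dot\tau=(1/\tau)^{n-1}$ instead.

Add $2$ to each variable other than the signals $e^h_j$, so that all variables lie in $[1,3]$. For each variable $\xi$, adjoin $\hat\xi=1/\xi$, whose derivative $-\hat\xi^2\dot\xi$ is again polynomial. In the equations for $\xi$ and $\hat\xi$, multiply every negative monomial by $\xi\hat\xi$, and then add $1-\xi\hat\xi$. The solution is unchanged, because $\xi\hat\xi=1$ along it.

Every negative monomial now contains the variable that it decreases. Each monomial is therefore the rate of a mass-action reaction that changes only the corresponding species \citep{hars}. We call these species the \emph{controller}. Each of them has an inflow reaction, and so belongs to every closed set.

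In the gated network, the gates are separate species. The logarithmic derivatives of $y_j$ and $\bar y_j$ are polynomials in the controller variables. We realize their positive and negative monomials by reactions $Y\to2Y$ and $Y\to\emptyset$, catalysed by controller species. All initial values are those prescribed by the formulas at $t=0$.

To bound the rank, order the species as follows: controller, gates, buffers, weights. Let $(A,B)$ be replicating, and let $i$ be the first species of $B\setminus A$. It is not in the controller, and some reaction of $\Rx_B$ increases it. If $i$ were a buffer or a weight, all reactants of this reaction would precede $i$. They would then lie in $A$, which forces $i\in A$. So $i$ is a gate. The sets $B\setminus A$ in a chain are disjoint, so the gated network has rank at most $2q$. In the ageing network no reaction increases the gate, so the rank is $0$.

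\subsubsection{Excess of the gated and ageing networks}

At each level, the rate equations of \eqref{eq buffer} and \eqref{eq copy} are
\[
\dot z=y(e-z)-z\bar z,\qquad\dot{\bar z}=y(2-\bar z)-z\bar z,\qquad\dot w=\bar y(z-w).
\]
All three concentrations stay at most $3$, and they are bounded away from zero on bounded time intervals. It therefore suffices to consider large $t$. All estimates below are uniform over training sequences.

Write $\tau$ for the time scale of the level at time $t$, and let $J=[t-60\tau,t]$. The derivative of the time scale tends to zero, so on $J$ it lies between $0.9\tau$ and $\tau$. Differences of gains change by at most $60\tau$ on $J$. Call $h$ \emph{trailing} if $\Delta^h\ge200\tau$ at time $t$. Throughout $J$, we then have $e=3-o(1)$ if $h$ is a leader at time $t$, and $e=1+o(1)$ if $h$ is trailing.

In the gated network, $\varphi$ advances by at least $20$ on each third of $J$. It thus crosses a full arc on which $\cos\varphi\ge1/2$, and a full arc on which $\cos\varphi\le-1/2$. So $y$ and $\bar y$ each have integral at least $0.9\tau$ over each third. In the ageing network, the integral of $y$ over each third is at least $20$. Now
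\[
\frac{d}{dt}(z-\bar z)=y\big(e-2-(z-\bar z)\big).
\]
Hence, on the last two thirds of $J$, we have $z\ge1/2$ for a leader. For a trailing hypothesis we have $\bar z\ge1/2$ there, and so
\begin{equation}\label{eq purify}
\dot z\le3y-z/2 .
\end{equation}

\emph{Ageing network.} A leader has score at least $2^{-n}$, which proves Assumption~\ref{ass}. For a trailing hypothesis, \eqref{eq purify} gives $z(t)\le3\e^{-20\tau}+6/(0.9\tau)\le7/\tau$. So $p^h\le(14/\tau)^n\le C/t$, and $p^h\Delta^h\le C$. The other hypotheses contribute at most $200\tau$ in total. Thus $\Exc_M=O(M^{1/n})$.

\emph{Gated network.} A leader has $w(t)\ge1/4$ at every level, which proves Assumption~\ref{ass}. Let $h$ be trailing at level $j$, and let $s$ lie in the last third of $J$. If $\cos\varphi(s)\ge0$, then $\bar y(s)\le\e^{-0.45\tau}$. Otherwise $\cos\varphi\le1/4$ on $[s-\tau/5,s]$, so $y\le\e^{-\tau/5}$ on this interval. Then \eqref{eq purify} gives $z(s)\le3\e^{-\tau/10}+6\e^{-\tau/5}$. In both cases $\bar y(s)z(s)\le9\e^{-\tau/10}$. Therefore
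\[
w^h_j(t)\le3\e^{-0.9\tau}+180\,\tau\,\e^{-\tau/10}\le\e^{-\tau/20}=\frac1{\tau_{j-1}(t)} .
\]
Suppose that $\Delta^h\ge200\tau_q$, and let $j$ be the first level at which $h$ is trailing. Then $\Delta^h\le200\tau_{j-1}$. For $j=1$ this holds because $\Delta^h\le t$. Also $p^h\le12^q/\tau_{j-1}$, so $p^h\Delta^h\le C$. The other hypotheses contribute at most $200\tau_q$ in total. Thus $\Exc_M=O(\log^{(q)}M)$. \qed

\subsection{Proof of Corollary~\ref{cor tuned}}

Replace each reaction $r$ by one copy for each symbol $a$. This copy has rate constant $1$ in rounds with sample $a$, and $0$ in the others. Give it a new catalyst that occurs in no other reaction and has initial concentration $\kappa_r(a)$. All choices of rate constants thereby become initial states of one fixed network, bounded by $\max(\beta,1)$.

No reaction increases a new catalyst. For a replicating pair $(A,B)$ of this network, $B\setminus A$ is therefore an autocatalytic set of the original network. So the rank is at most $m$, and Theorem~\ref{th main}(i) applies. \qed

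\subsection{Proof of Theorem~\ref{th robust}}\label{app robust}

Write $x\cdot v$ for the state reached from $x$ by the word $v$. If $x$ is a limit of reachable states, all trajectories from $x$ obey the same uniform bound, and $x'\mapsto x'\cdot v$ is defined and continuous near $x$. The statements about concentrations in Lemma~\ref{lem basic} apply to these trajectories.

For a face $F$, call $x$ an \emph{$F$-state} if $x=\lim_nx(\sigma_n)$, where the leaders after each $\sigma_n$ are $F$ and all other deficits tend to infinity. The initial state is an $\h$-state. Neutral words map $F$-states to $F$-states. By a diagonal argument, limits of $F$-states are $F$-states. In the same way, if $x$ is an $F$-state and $F'\subsetneq F$ is a face, then every limit point of $x\cdot u_{F'}^\ell$, as $\ell\to\infty$, is an $F'$-state.

We claim that for every $F$-state $x$ and every face $F'\subsetneq F$, there is an $F'$-state $x'$ with $\rk A_0(x')<\rk A_0(x)$. Applying this along a chain of faces of dimensions $D,D-1,\dots,0$ proves the theorem.

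To prove the claim, we may replace $x$ by an $F$-state whose set $B=A_0(x)$ is minimal among those contained in the original one. Put $u=u_{F'}$, and let $x\cdot u^\ell\to x'$ along a subsequence, to which we restrict from now on. Lemma~\ref{lem basic}(a) shows that $A=A_0(x')$ is contained in $B$. Suppose that $\rk A=\rk B$.

\emph{Case $A\ne B$.} We have $d_A(x\cdot u^\ell)\to0$. Lemma~\ref{lem basic}(c), with $\delta=0$, gives a closed set $B'\subsetneq B$ with $d_{B'}(x\cdot u^\ell\bar u^{\,\ell})\to0$. A limit point of these states is an $F$-state supported in $B'$. This contradicts the minimality of $B$.

\emph{Case $A=B$.} The states $z_\ell=x\cdot u^\ell\omega$ converge to $x'\cdot\omega$. By Lemma~\ref{lem basic}(b), this limit is positive on $B$. So the monomials $z_\ell^{\alpha_r}$, $r\in\Rx_B$, are bounded below for large $\ell$. Only reactions of $\Rx_B$ occur on trajectories from $x$. Hence the differences $z_{\ell'}-z_\ell$ lie in the span of their vectors $\nu_r$, and these differences tend to zero. It follows that, for all large $\ell<\ell'$, a kick of the permitted size sends $z_\ell$ to $z_{\ell'}$.

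Choose a word $v$ that gives distinct gains to all hypotheses. It exists because the vectors $g^h$ are distinct. Let $L$ be the lead in the definition of stable decisions, put $s=L|v|+L$, and take $\ell'\ge\ell+2s$. With the words $\sigma_n$ that define $x$, consider the two runs
\[
\sigma_n\,u^{\ell}\,\omega\ (\text{kick})\ \bar u^{\,\ell+s}\,v^L
\qquad\text{and}\qquad
\sigma_n\,u^{\ell'}\,\omega\ \bar u^{\,\ell+s}\,v^L .
\]
The kick has the coefficients $\zeta_r$ just found. As $n\to\infty$, the two final states converge to the same point.

For large $n$, the hypotheses outside $F$ are far behind in both runs. In the first run, the net multiplicity of $u$ is $-s$. Among the members of $F$ with the least gain on $u$, let $h$ be the best on $v$. Then $h\notin F'$, and $h$ ends ahead of all others by at least $L$. In the second run, the net multiplicity of $u$ is at least $s$. The member $h'$ of $F'$ that is best on $v$ ends ahead by at least $L$. The common limit therefore lies in both $\Omega^h$ and $\Omega^{h'}$, which are disjoint. This contradiction proves the claim. \qed

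\subsection{Proof of Corollary~\ref{cor dnf}}

Let $\psi_j(o)$ be the indicator of $j\subseteq o$. As functions with values in $\{0,1\}$, the hypotheses are $1-\prod_{j\in E}(1-\psi_j)$ for $E\subseteq\bar J_n$. The map $h\mapsto g^h$ is affine and injective on real-valued functions, and the zero function is a hypothesis. So $D$ is the dimension of the linear span of the hypotheses.

By inclusion and exclusion, this is the span of the products $\prod_{j\in E}\psi_j$ with $E\ne\emptyset$. It consists of all functions of the pattern $(\psi_j(o))_j$ that vanish on the zero pattern. Its dimension is the number of nonzero patterns that occur. The samples $o=j$ give $|\bar J_n|$ different patterns. If $\bar J_n$ contains all $n$-element sets, the nonzero patterns correspond bijectively to the sets $o$ with $|o|\ge n$. Theorems~\ref{th main} and~\ref{th robust} now give the result. \qed

\subsection{Proof of Proposition~\ref{prop iid}}\label{app iid}

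Let $\phi$ be a learning curve that tends to zero, and let $p_0>0$ be the least probability of a symbol under $P$ or $P'$. Under $P$, the first $M$ samples are followed by $\omega$ with probability at least $p_0^{|\omega|}$, independently of their values. So there is a word $\sigma$ of length $M$ such that, after $\sigma\omega$, the set $F'$ has total probability at most $C\phi(M)$. Put $\eps=(2C\phi(M))^{1/\mu}$. For large $M$, Lemma~\ref{lem basic}(b) shows that $A=A_\eps(x(\sigma))$ supports no hypothesis of $F'$.

(a) Both $A$ and $\Sp$ have rank zero. By Lemma~\ref{lem basic}(d) and \eqref{eq unsupported}, after any $t$ further samples the set $F'$ has probability at most $C(t+2)^S\eps$. For $t=\lfloor\eps^{-1/(2S)}\rfloor$ and large $M$, this is at most $1/2$. Under $P'$, the data begin with $\sigma$ with probability at least $p_0^M$. Hence
\[
\phi(M+t)\ge p_0^M/2 .
\]
If $\phi(M)=C\exp(-M^\gamma)$ were a learning curve, we would have $t\ge\exp(cM^\gamma)$, and this inequality would fail for large $M$.

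(b) Since the network learns under $P'$, the set $\Sp$ supports a hypothesis of $F'$. So $A\ne\Sp$. Let $\lambda$ be the vector from \eqref{eq ville} for the pair $(A,\Sp)$. No reaction increases $\lambda\cdot x$, and $\lambda\cdot x(\sigma)\le C\eps$. There are only finitely many such vectors, and the initial concentrations are positive. So for large $M$, the value $\lambda\cdot x(\sigma)$ is below the initial value of $\lambda\cdot x$. Some reaction must therefore decrease $\lambda\cdot x$. \qed

\end{document}
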